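# Exact rates for roughness penalty density estimation over closed surfaces when the density may vanish

Claude

*Autonomous unpublished manuscript*

**Abstract**

The density estimator that penalizes the squared Laplace–Beltrami operator of the log density is studied without assuming that the density is bounded away from zero. The domain is a closed smooth surface, and the estimator is the exact, undiscretized minimizer. Over a sufficiently large Hölder ball of any order $\beta>0$, the worst-case risk under the best smoothing parameter is shown to have exact order $n^{-s/(2s+2)}$ in $L^1$ and $n^{-s/(s+2)}$ in squared Hellinger distance, where $1/s=1/\min(\beta,4)+1/4$. The lower bounds hold even if the smoothing parameter is chosen knowing both the sample and the true density. For every $\beta<4$, both rates are polynomially slower than those of an ordinary kernel estimator. For the density proportional to $z^2$ on the sphere, the mean integrated squared error is at least of order $n^{-5/8}$ under every tuning rule, against $O(n^{-2/3})$ for a kernel estimator. Finally, adding one linear term to the functional restores the minimax $L^1$ rate for $\beta\le4$.

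*Keywords:* differential regularization, penalized likelihood, lower bounds, nonnegative smooth functions

*MSC:* 62G07, 62G20, 62R30

## 1. Introduction

This work determines how much of the theory of Arnone et al. [3] survives when the density may vanish. Their estimator, called DE-PDE, maximizes a likelihood over a two-dimensional manifold with the penalty $\lambda\int(\Delta\log f)^2$. Their Theorem 2 bounds the symmetrized Kullback–Leibler loss by $O(n^{-1}\lambda^{-1/2}+\lambda)$. This gives the rate $n^{-2/3}$ in that loss, and hence $n^{-1/3}$ in $L^1$. The theorem assumes that $\log f$ is bounded and has finite penalty, together with a further condition on the estimate itself. The motivating data, however, are earthquakes, which lie on narrow ridges separated by almost empty regions. On data of this kind, the simulations in [3] favour DE-PDE over kernel density estimation (KDE).

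Rates for penalized log densities go back to Silverman [18], Cox and O'Sullivan [5] and Gu and Qiu [11]. Later results include Huang and Su [13] for penalized splines and Ferraccioli et al. [9] for complicated planar domains. These analyses concern densities bounded away from zero. Silverman [19] argued heuristically that such estimators behave like kernel estimators whose bandwidth grows where the density is small, and should therefore adapt well in the tails. For Good's first-order penalty on $\sqrt f$, Eggermont and LaRiccia [7] proved kernel-like $L^1$ rates through a pointwise comparison with a kernel estimator. Patschkowski and Rohde [15] studied adaptation to low-density regions, and Klopp and Noskov [14] recently obtained minimax results on compact manifolds, in both cases for other estimators. We know of no earlier exact rate for a penalized log density over Hölder classes that allow zeros.

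Here we obtain such rates on closed surfaces. In both $L^1$ and Hellinger loss, optimally tuned DE-PDE converges over a large Hölder ball of order $\beta$ at the rate that KDE attains for the smaller order $s$ given by

$$
\frac1s=\frac1b+\frac14,\qquad b=\min(\beta,4).\tag{1}
$$

The $L^1$ rate $n^{-1/3}$ implied by [3] therefore holds uniformly over the ball if and only if $\beta\ge4$, whereas KDE needs only $\beta=2$. In the loss used in [3], no amount of smoothness gives a uniform rate better than $n^{-1/2}$.

The heuristic of [19] suggests the reason. The local bandwidth is of order $(\lambda/f)^{1/4}$, so ridges of width $w$ and height $w^\beta$ are resolved only if $\lambda\lesssim w^{\beta+4}$. Such a small $\lambda$ undersmooths wherever $f$ is of order one. Our lower bounds make this conflict rigorous for all $\lambda$ at once. The upper bounds must handle a nonlinear fourth-order equation that has no maximum principle. We construct a positive comparison function using ideas of Fefferman and Phong [8], and obtain the $L^1$ estimate by duality.

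Section 2 fixes the setting and Section 3 states the main results. Section 4 compares DE-PDE with KDE and gives a correction. Section 5 discusses limitations and open questions. The proofs are in the appendices.

## 2. Density estimation over closed surfaces

### 2.1. Notation and basic inequalities

Let $\mathcal M$ be a smooth, compact, connected Riemannian surface without boundary. We write $\Delta$ for the Laplace–Beltrami operator, $\nabla^k$ for covariant derivatives and $\partial^k$ for coordinate derivatives. Coordinates are either normal coordinates on a small ball, or a fixed smooth chart restricted to a compact set. Put

$$
J(u)=\int_{\mathcal M}(\Delta u)^2,\qquad I(u;B)=\int_B\big(|\nabla^2u|^2+|\nabla u|^2\big).
$$

Bochner's formula and the spectral gap give

$$
I(u;\mathcal M)\le CJ(u).\tag{2}
$$

On a coordinate disc or square $B$ of size $t$, let $\|u\|_B^2=\sum_{k=0}^2t^{2k-2}\int_B|\partial^ku|^2$. By the Sobolev and Bramble–Hilbert inequalities [4, Chapter 4], each $u\in H^2(B)$ admits a function $p$, affine in the coordinates, such that

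$$
\sup_B|u-p|\le C\|u-p\|_B\le C\,t\,I(u;B)^{1/2}.\tag{3}
$$

The first inequality holds for every function in $H^2(B)$.

For $\beta=k+\alpha$, with $k$ a nonnegative integer and $0<\alpha\le1$, let $\mathcal F_\beta(R)$ be the set of probability densities whose $C^{k,\alpha}$ norm in a fixed finite atlas is at most $R$. The numbers $b$ and $s$ are always those in (1), so $s/4=b/(b+4)$. Positive constants $c,C$ may depend on $\mathcal M,\beta,R$. In statements about one fixed density, they may also depend on that density.

The squared Hellinger distance is $d_H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. The symmetrized Kullback–Leibler loss satisfies

$$
\int(f-g)\log(f/g)\ge4d_H^2(f,g),
$$

so every Hellinger lower bound below also applies to it.

### 2.2. The estimator

Let $X_1,\dots,X_n$ be independent with law $P$ and density $f$, and let $P_n$ be their empirical measure. For $\lambda>0$, the functional

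$$
L_\lambda(u)=-P_nu+\int e^u+\lambda J(u)
$$

has a unique minimizer $\hat u_\lambda\in H^2(\mathcal M)$ [3, Theorem 1]. The DE-PDE estimate is $\hat f_\lambda=e^{\hat u_\lambda}$. It satisfies

$$
2\lambda\int\Delta\hat u_\lambda\,\Delta\varphi+\int\hat f_\lambda\varphi=P_n\varphi\qquad\text{for all }\varphi\in H^2(\mathcal M).\tag{4}
$$

In particular, $\int\hat f_\lambda=1$.

## 3. Asymptotic properties

We begin with upper bounds. They require neither positivity of $f$ nor any assumption on the estimate.

**Theorem 1.** *Let $\beta,R>0$. For every $f\in\mathcal F_\beta(R)$ and $n^{-4/(s+2)}\le\lambda\le1$,*

$$
\mathbb E\,d_H^2(\hat f_\lambda,f)\le C\lambda^{s/4},\qquad
\mathbb E\|\hat f_\lambda-f\|_1\le C\big(\lambda^{s/4}+n^{-1/2}\lambda^{-1/4}\big).
$$

*Proof.* See Appendices A and B. □

In the lower bounds, the infimum over $\lambda$ is taken after the sample is drawn. They therefore cover every selection rule, including the cross-validation of [3].

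**Theorem 2.** *There is $R_0=R_0(\mathcal M,\beta)$ such that, for all large $n$, each inequality below holds with probability at least $1/2$.*

*(a) If $0<\beta<4$, then*

$$
\inf_{\lambda>0}\|\hat f_\lambda-f\|_1\ge cn^{-s/(2s+2)},\qquad
\inf_{\lambda>0}d_H^2(\hat f_\lambda,f)\ge cn^{-s/(s+2)},
$$

*for a smooth $f\in\mathcal F_\beta(R_0)$ that depends on $n$ and on the loss.*

*(b) If $0<\beta<4$, a single $f\in\mathcal F_\beta(R_0)$, independent of $n$, satisfies both bounds in (a) with an extra factor $(\log n)^{-4}$.*

*(c) Let $f\in C^{3,1}(\mathcal M)$ be any fixed density that vanishes quadratically along an arc, meaning that $f(y)\asymp y_1^2$ near the origin of some chart. Then*

$$
\inf_{\lambda>0}\|\hat f_\lambda-f\|_1\ge cn^{-1/3},\quad
\inf_{\lambda>0}d_H^2(\hat f_\lambda,f)\ge cn^{-1/2},\quad
\inf_{\lambda>0}\|\hat f_\lambda-f\|_2^2\ge cn^{-5/8}.
$$

*Proof.* See Appendix C. □

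Over Hölder balls, the two theorems match without logarithmic factors.

**Theorem 3.** *Let $\beta>0$ and let $R$ be sufficiently large, depending on $\mathcal M$ and $\beta$. With suprema over $f\in\mathcal F_\beta(R)$, as $n\to\infty$,*

$$
\sup_f\mathbb E\inf_{\lambda>0}\|\hat f_\lambda-f\|_1\;\asymp\;\inf_{\lambda>0}\sup_f\mathbb E\|\hat f_\lambda-f\|_1\;\asymp\;n^{-s/(2s+2)},
$$

$$
\sup_f\mathbb E\inf_{\lambda>0}d_H^2(\hat f_\lambda,f)\;\asymp\;\inf_{\lambda>0}\sup_f\mathbb E\,d_H^2(\hat f_\lambda,f)\;\asymp\;n^{-s/(s+2)}.
$$

*Proof.* In each line, the first quantity is at most the second. For the upper bounds, apply Theorem 1 with $\lambda=n^{-2/(s+1)}$ and $\lambda=n^{-4/(s+2)}$, respectively. For the lower bounds, use Theorem 2(a) if $\beta<4$, and Theorem 2(c) with a smooth density if $\beta\ge4$. □

Theorem 3 is unchanged if the suprema are restricted to smooth, strictly positive densities, each of which satisfies Assumption 1 of [3]. Indeed, mix the examples with the uniform density, with weight $n^{-2}$. This changes the law of the sample by at most $1/n$ in total variation, and changes $f$ by $O(n^{-2})$ in both losses.

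## 4. Comparison with kernel density estimation

### 4.1. Rates of the two methods

Let $\tilde f_t$ be a kernel estimator with a standard nonnegative isotropic kernel and bandwidth $t$ [12, 16]. Put $\gamma=\min(\beta,2)$. Uniformly over $\mathcal F_\beta(R)$, the usual calculations give

$$
|\mathbb E\tilde f_t-f|\le Ct^\gamma,\qquad \operatorname{Var}\tilde f_t\le\frac{C\,\mathbb E\tilde f_t}{nt^2}.
$$

A suitable bandwidth thus gives mean integrated squared error (MISE) $O(n^{-\gamma/(\gamma+1)})$ and $L^1$ risk $O(n^{-\gamma/(2\gamma+2)})$. Moreover, with the convention $0/0=0$,

$$
\mathbb E\,d_H^2(\tilde f_t,f)\le2\|\mathbb E\tilde f_t-f\|_1+2\int\frac{\operatorname{Var}\tilde f_t}{\mathbb E\tilde f_t}\le C\Big(t^\gamma+\frac1{nt^2}\Big),
$$

which yields $O(n^{-\gamma/(\gamma+2)})$. Since $s<\gamma$ for every $\beta<4$, KDE is polynomially faster in the worst case throughout that range.

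| $\beta$ | DE-PDE, $L^1$ (exact) | KDE, $L^1$ (upper bound) | DE-PDE, $d_H^2$ (exact) | KDE, $d_H^2$ (upper bound) |
|---|---|---|---|---|
| $1$ | $n^{-2/9}$ | $n^{-1/4}$ | $n^{-2/7}$ | $n^{-1/3}$ |
| $2$ | $n^{-2/7}$ | $n^{-1/3}$ | $n^{-2/5}$ | $n^{-1/2}$ |
| $3$ | $n^{-6/19}$ | $n^{-1/3}$ | $n^{-6/13}$ | $n^{-1/2}$ |
| $\ge4$ | $n^{-1/3}$ | $n^{-1/3}$ | $n^{-1/2}$ | $n^{-1/2}$ |

The simulations in [3] compare the two methods on the unit sphere, using the MISE. In that setting, consider the analytic density

$$
f(x,y,z)=\frac{3z^2}{4\pi}.
$$

By Theorem 2(c), every tuning of DE-PDE has MISE at least $cn^{-5/8}$. KDE attains $O(n^{-2/3})$, so the ratio of the two risks tends to infinity.

### 4.2. A correction

Adding a uniform component to move a density away from zero is a familiar device; see Yang and Barron [20]. Here it amounts to one extra term. Let $\check u_\lambda$ minimize $L_\lambda(u)-\int u$ over $H^2(\mathcal M)$, and put $\check f_\lambda=e^{\check u_\lambda}-1$.

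**Proposition 4.** *If $0<\beta\le4$ and $\lambda=n^{-2/(\beta+1)}$, then*

$$
\sup_{f\in\mathcal F_\beta(R)}\mathbb E\|\check f_\lambda-f\|_1\le Cn^{-\beta/(2\beta+2)}.
$$

*Proof.* See Appendix D. □

This is the classical minimax $L^1$ rate in dimension two; see [6] for the $L^1$ theory. The function $\check f_\lambda$ integrates to one but may be negative. Taking its positive part and renormalizing preserves the rate.

## 5. Conclusions and future developments

On a closed surface, allowing the density to vanish reduces the effective smoothness of DE-PDE to $s$, in the worst case over Hölder balls. No rule for selecting $\lambda$ recovers the difference. For $L^1$ loss and $\beta\le4$, a small change to the functional does.

These are asymptotic statements about the undiscretized estimator. They do not contradict the finite-sample comparisons in [3], which use positive Kent mixtures and fixed meshes. We have not treated finite element discretization or manifolds with boundary. For the MISE and the symmetrized Kullback–Leibler loss we prove lower bounds only, and their sharpness remains open.

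## Appendix A. A positive comparison function

The construction rests on two lemmas. In the first, the scale $\rho$ and the alternative between positivity and convexity come from Fefferman and Phong [8]. The gradient bound is a local form of Glaeser's inequality [10].

**Lemma 1.** *Let $F>0$ be smooth, with $|\nabla^kF|\le3$ for $0\le k\le4$. Put $\rho=(F+|\nabla^2F|^2)^{1/4}$. Then*

$$
|\nabla^kF|\le C\rho^{4-k}\quad(0\le k\le4),\qquad|\nabla F|\le C\rho\sqrt F,\qquad|\nabla\rho|\le C,\tag{5}
$$

*and, for every $h>0$,*

$$
\int\frac{\rho^4}{(F^3+h^8\rho^4)^{2/3}}\le Ch^{-4}.\tag{6}
$$

*Proof.* Fix $x$, use normal coordinates at $x$, and write $\rho_x=\rho(x)\le C$. For a unit vector $e$, let $\phi(t)=F(te)$. Since $\phi(\pm t)\ge0$, Taylor's formula gives, for $0<t\le c\rho_x$,

$$
\Big|t\phi'(0)+\frac{t^3}6\phi'''(0)\Big|\le F(x)+\frac{t^2}2\phi''(0)+Ct^4\le C\rho_x^4.\tag{7}
$$

Taking $t=c\rho_x$ and $t=c\rho_x/2$ gives $|\phi'(0)|\le C\rho_x^3$ and $|\phi'''(0)|\le C\rho_x$. Polarization and Taylor's formula then yield

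$$
|\partial^kF(y)|\le C\rho_x^{4-k}\qquad(|y|\le c\rho_x,\ 0\le k\le4).\tag{8}
$$

This proves the first bound in (5). It also gives $0\le F(x)-t|\nabla F(x)|+Ct^2\rho_x^2$, and the choice $t=c\sqrt{F(x)}/\rho_x$ proves the second. The third follows from $|\nabla\rho^4|\le|\nabla F|+2|\nabla^2F||\nabla^3F|\le C\rho^3$.

We next claim that, for a small constant $c_2$,

$$
\big|\{F\le t\}\cap B(x,c_2\rho_x)\big|\le C\sqrt t\qquad\text{for all }t>0.\tag{9}
$$

The middle expression in (7) is nonnegative. Taking $t=cF(x)^{1/4}$ there shows that both eigenvalues of $\nabla^2F(x)$ are at least $-C\sqrt{F(x)}$.

Suppose that $F(x)\le c_1\rho_x^4$, with $c_1$ small. Then one eigenvalue has modulus at least $\rho_x^2/2$, and it must be positive. After a rotation, (8) gives $\partial_1^2F\ge\rho_x^2/4$ on the ball. Since $F\ge0$, each line parallel to the first axis meets the set in (9) in length at most $C\sqrt t/\rho_x$. This gives (9).

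If instead $F(x)>c_1\rho_x^4$, then (8) gives $F\ge c_1\rho_x^4/2$ on the ball. The set in (9) is then either empty or has area at most $C\rho_x^2\le C\sqrt t$.

By Vitali's lemma, cover $\mathcal M$ with balls $B_i=B(x_i,c_2\rho_i)$, where $\rho_i=\rho(x_i)$ and $\sum\rho_i^2\le C$. For small $c_2$ we have $\rho\asymp\rho_i$ on $B_i$. With $e_i=(h^8\rho_i^4)^{1/3}$, (9) bounds the contribution of $B_i$ to (6) by

$$
C\rho_i^4\int_{B_i}(F+e_i)^{-2}\le C\rho_i^4\int_0^\infty\frac{\sqrt t\,dt}{(t+e_i)^3}\le C\rho_i^4e_i^{-3/2}=Ch^{-4}\rho_i^2.
$$

Summing over $i$ proves (6). □

Now let $f\in\mathcal F_\beta(R)$ and $0<h\le1$. Use a partition of unity and convolve with a kernel whose moments of orders one to three vanish. This produces a smooth $f_h$ with

$$
|f_h-f|\le C_0h^b,\qquad|\nabla^kf_h|\le C_0h^{\min(b-k,0)}\quad(0\le k\le6).\tag{10}
$$

**Lemma 2.** *There are smooth positive functions $g,r,\theta$, with $\theta<1$, such that:*

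*(a) $g\ge\max(f,C_0h^b)$, and $f\ge g/2$ wherever $\theta\le1/64$;*

*(b) $|\nabla^k\log g|+|\nabla^k\theta|\le Cr^{-k}$ for $1\le k\le4$, and $|\nabla\log\theta|\le C/r$;*

*(c) $\theta gr^4=C_0h^{b+4}$;*

*(d) $\int(g-f)+\int\theta g\le Ch^b$.*

*Proof.* Put $A=C_0h^{b-4}$ and $F=f_h/A+2h^4$. Then

$$
f/A+h^4\le F\le f/A+3h^4.
$$

By (10), Lemma 1 applies to $F$, and $|\nabla^kF|\le h^{4-k}$ for $k=5,6$. Define

$$
G=(F^3+h^8\rho^4)^{1/3},\qquad g=AG,\qquad r=\frac{\sqrt G}\rho,\qquad\theta=\frac{h^8\rho^4}{G^3}=\frac{h^8}{Gr^4}.
$$

Part (c) and the first assertion of (a) are immediate. If $\theta\le1/64$, then $h^8F\le\theta G^3\le F^3/63$. Hence $F\ge7h^4$, and $f/A\ge4F/7\ge G/2$. This completes (a).

By (6), $\int\theta g\le CAh^4\le Ch^b$. Also $G-F\le(G^3-F^3)/G^2=\theta G$, so $g-f\le\theta g+3Ah^4$. This proves (d).

For (b), note that $h^4\le F\le\rho^4$, which gives $\rho\ge h$ and $r\le2\rho$. Since $G/r=\rho\sqrt G$ and $G/r^2=\rho^2$, (5) implies $|\nabla^kF|\le CGr^{-k}$ for $0\le k\le4$. For the same values of $k$,

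$$
|\nabla^kF|\le C\rho^4h^{-k},\qquad|\nabla^{k+2}F|\le C\rho^2h^{-k},
$$

and therefore $|\nabla^k\rho^4|\le C\rho^4h^{-k}$. As $G\ge h^4$, we have $\theta\le\min\{1,(h/r)^4\}\le(h/r)^k$. It follows that

$$
|\nabla^kF^3|+h^8|\nabla^k\rho^4|\le CG^3\big(r^{-k}+\theta h^{-k}\big)\le CG^3r^{-k}.
$$

The chain rule now bounds the derivatives of $\log G$ and of $\theta=1-F^3/G^3$ as claimed. Finally, $|\nabla\log\theta|\le4|\nabla\rho|/\rho+3|\nabla\log G|\le C/r$. □

## Appendix B. Proof of Theorem 1

Put $\varepsilon=\lambda^{s/4}$. The lower restriction on $\lambda$ says that

$$
n\lambda^{1/2}\varepsilon\ge1.\tag{11}
$$

Let $\delta>0$ be a small constant, and define $h$ by $\lambda=\delta^4C_0h^{b+4}$. Both losses are at most $2$, so we may assume that $\lambda$ is small and $h\le1$. Take $g,r,\theta$ from Lemma 2 and set $\ell=(\lambda/g)^{1/4}$. With constants independent of $\delta$,

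$$
\ell\le\delta\min(r,h),\qquad|\nabla^k\log\ell|\le C(\delta/\ell)^k\quad(k=1,2).\tag{12}
$$

In particular, $\ell$ is $C\delta$-Lipschitz. We fix $\delta$ small enough for Lemma 3 and for the partition that follows it. Once $\delta$ is fixed, constants may depend on it. Then $h^b\asymp\varepsilon$ and $\lambda r^{-4}\le\theta g$, so

$$
\int(g-f)+\int\theta g+\lambda J(\log g)+\lambda\int|\Delta^2\log g|\le C\varepsilon.\tag{13}
$$

The proof uses two further lemmas. The first substitutes for the maximum principle, through weighted estimates in the manner of Agmon [1].

**Lemma 3.** *If $|\sigma|\le1$, the solution of $2\lambda\Delta^2\phi+g\phi=g\sigma$ satisfies $|\nabla^k\phi|\le C\ell^{-k}$ for $0\le k\le3$.*

*Proof.* The solution exists by the Lax–Milgram theorem. Fix a smooth embedding $\iota$ of $\mathcal M$ in a Euclidean space, and a point $x_0$. Put

$$
t_0=\ell(x_0)/\delta,\qquad q(x)=t_0^2+|\iota(x)-\iota(x_0)|^2,\qquad\omega=\ell^2/q.
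$$

The Lipschitz bound gives $\ell\le C\delta\sqrt q$. Also $|\nabla q|\le C\sqrt q$ and $|\Delta q|\le C$. Together with (12), these give

$$
|\nabla\log\omega|^2+|\Delta\log\omega|\le C\delta^2\ell^{-2},
$$

with $C$ independent of $\delta$.

Let $N_0=\|\omega\ell^{-2}\phi\|_2$, $N_1=\|\omega\ell^{-1}\nabla\phi\|_2$ and $N_2=\|\omega\Delta\phi\|_2$. Integration by parts gives $N_1^2\le N_0N_2+C\delta N_0N_1$, so $N_1\le C(N_0+N_2)$. Testing the equation with $\omega^2\phi/\lambda$ gives

$$
2N_2^2+N_0^2\le C\delta N_2(N_0+N_1)+N_0\|q^{-1}\|_2.
$$

For small $\delta$, we conclude that $\|\phi/q\|_2=N_0\le2\|q^{-1}\|_2\le C/t_0$. Hence

$$
\int_{B(x_0,\ell(x_0))}\phi^2\le C\delta^{-2}\ell(x_0)^2.
$$

Rescale this ball to unit size. The equation becomes $2\Delta^2\phi=a(\sigma-\phi)$, with $a$ bounded and a uniformly smooth metric. For a ball $B'$ compactly contained in a ball $B$, and $1<p<\infty$, the interior elliptic estimate [2] reads

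$$
\|\phi\|_{W^{4,p}(B')}\le C\big(\|\Delta^2\phi\|_{L^p(B)}+\|\phi\|_{L^p(B)}\big).
$$

Apply it with $p=2$ and then with $p=4$. Sobolev embedding bounds $\phi$ in $C^3$ near the centre. Scaling back proves the lemma. □

**A partition.** Choose a maximal family of disjoint balls $B(x_j,\ell_j/4)$, $j=1,\dots,N$, where $\ell_j=\ell(x_j)$. For small $\delta$, the balls $B_j=B(x_j,\ell_j)$ cover $\mathcal M$ and the balls $2B_j$ have bounded overlap. Moreover, each of $\ell,g,\theta$ varies by a factor of at most $2$ on $2B_j$. Take a measurable partition with $\frac14B_j\subset Q_j\subset B_j$, and put $m_j=g(x_j)\ell_j^2=\lambda/\ell_j^2$. Then

$$
m_j\ge c\sqrt{\lambda\varepsilon},\qquad\sum_jm_j\le C,\qquad N\le C\int\ell^{-2}\le C\lambda^{-1/2}.\tag{14}
$$

Define

$$
Z_j=\sup\big\{|(P_n-P)(\varphi1_{Q_j})|:\|\varphi\|_{2B_j}\le1\big\},\qquad S=\sum_jZ_j^2/m_j.
$$

Each $Z_j$ is the norm of a mean of $n$ independent centred vectors in a Hilbert space. By (3) and $f\le g$, these vectors have norm at most $C$ and second moment at most $Cm_j$. Thus $\mathbb EZ_j^2\le Cm_j/n$, and (11) and (14) give

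$$
\mathbb ES\le C\varepsilon,\qquad\mathbb E\sum_jZ_j\le C\sqrt{N/n}\le Cn^{-1/2}\lambda^{-1/4}.\tag{15}
$$

We use Bernstein's inequality in Hilbert space [17]. For independent centred vectors with norms at most $B$ and second moments at most $V$, the norm of their mean exceeds $t$ with probability at most $2\exp\{-nt^2/(2V+2Bt)\}$. For fixed $\tau\in(0,1)$, the event $\mathcal A=\{Z_j\le\tau m_j\text{ for all }j\}$ therefore satisfies

$$
\mathbb P(\mathcal A^c)\le C\lambda^{-1/2}\exp(-c\varepsilon^{-1/2})\le C\varepsilon.\tag{16}
$$

Call $Q_j$ *good* if $\theta\le1/64$ throughout it, and *bad* otherwise. Let $\mathcal G$ be the union of the good cells. Then $f\ge g/2$ on $\mathcal G$, and

$$
\{\theta\le1/128\}\subset\mathcal G,\qquad\sum_{\text{bad}}m_j\le C\int\theta g\le C\varepsilon.\tag{17}
$$

Write $v=\hat u_\lambda-\log g$ and $\Phi(t)=e^t-1-t$, and put

$$
D=\int_{\mathcal G}g\Phi(v)+\int_{\mathcal G^c}ge^v.
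$$

**Lemma 4.** *If $\tau$ is a sufficiently small constant, then $\lambda J(\hat u_\lambda)+D\le C(\varepsilon+S)$ on $\mathcal A$.*

*Proof.* The inequality $L_\lambda(\hat u_\lambda)\le L_\lambda(\log g)$ reads

$$
\lambda J(\hat u_\lambda)+\int g(e^v-1)-P_nv\le\lambda J(\log g).
$$

On $\mathcal G$,

$$
g(e^v-1)-fv=f\Phi(v)+(g-f)(e^v-1)\ge\tfrac12g\Phi(v)-(g-f).
$$

Using (13), (17) and $J(\hat u_\lambda)\ge\frac12J(v)-J(\log g)$, we obtain

$$
\tfrac12\big(\lambda J(v)+D\big)\le C\varepsilon+(P_n-P)(v1_{\mathcal G})+P_n(v1_{\mathcal G^c}).\tag{18}
$$

Put $E_j=\lambda I(v;2B_j)$. By (2), $\sum E_j\le C\lambda J(v)$. By (3), $v$ is within $C\sqrt{E_j/m_j}$ of an affine function $p_j$, both uniformly on $2B_j$ and in $\|\cdot\|_{2B_j}$. The constants in the next two estimates do not depend on $\tau$.

*Good cells.* The norm $\|p_j\|_{2B_j}$ is at most a constant times the mean of $|p_j|$ over $\frac14B_j$. Hence

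$$
\|v\|_{2B_j}\le C\sqrt{E_j/m_j}+\frac C{m_j}\int_{Q_j}g|v|.
$$

Let $D_j=\int_{Q_j}g\Phi(v)$. Since $|t|\le C(\sqrt{\Phi(t)}+\Phi(t))$, the last integral is at most $C(\sqrt{m_jD_j}+D_j)$. On $\mathcal A$, it follows that

$$
|(P_n-P)(v1_{Q_j})|\le Z_j\|v\|_{2B_j}\le C\tau(E_j+D_j)+\frac{CZ_j^2}{\tau m_j}.
$$

*Bad cells.* On $\mathcal A$, we have $P_n(Q_j)\le P(Q_j)+CZ_j\le Cm_j$. For $x\in B_j$, the value $p_j(x)$ is the mean of $p_j$ over the coordinate disc of radius $\ell_j$ centred at $x$. Thus

$$
\sup_{Q_j}v\le C\sqrt{E_j/m_j}+\frac C{m_j}\int_{2B_j}gv^+.
$$

Since $v^+\le\tau\Phi(v^+)+1/(2\tau)$, this gives

$$
P_n(v1_{Q_j})\le C\tau\Big(E_j+\int_{2B_j}g\Phi(v^+)\Big)+\frac{Cm_j}\tau.
$$

Now sum over the cells, using (17) and $\int g\Phi(v^+)\le D$. The right side of (18) is at most $C\tau(\lambda J(v)+D)+C\tau^{-1}(\varepsilon+S)$. For small $\tau$, the first term is absorbed on the left. Finally, $J(\hat u_\lambda)\le2J(v)+2J(\log g)$. □

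**The Hellinger bound.** We have $(e^{t/2}-1)^2\le\min\{\Phi(t),e^t+1\}$. Therefore

$$
d_H^2(\hat f_\lambda,f)\le2D+2\int_{\mathcal G^c}g+2\int(g-f)\le2D+C\varepsilon.
$$

Lemma 4, (15) and (16) give the first assertion of the theorem.

**The $L^1$ bound.** Let $\eta=\chi(\theta)$, where $\chi$ is smooth with values in $[0,1]$, equals $1$ on $[0,1/256]$, and equals $0$ on $[1/128,1]$. Then $\eta$ is supported in $\mathcal G$, and $|\nabla^k\eta|\le C\ell^{-k}$ for $k\le4$. By (13), $\int(1-\eta)g\le C\varepsilon$. Since $f$ and $\hat f_\lambda$ have the same integral and $f\le g$,

$$
\tfrac12\|\hat f_\lambda-f\|_1=\int(f-\hat f_\lambda)^+\le\int g(1-e^v)^+\le\int\eta gv^-+C\varepsilon.\tag{19}
$$

Apply Lemma 3 with $\sigma=-1_{\{v<0\}}$, and set $\psi=\eta\phi$. Then $|\psi|\le C$ and $\|\psi\|_{2B_j}\le C$ for every $j$. By the product rule,

$$
\big|2\lambda\Delta^2\psi+g\psi-\eta g\sigma\big|\le Cg1_T,\qquad T=\{1/256\le\theta\le1/128\}\subset\mathcal G.
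$$

Since $|t|\le1+\Phi(t)$, we have $\int_Tg|v|\le C\varepsilon+D$. As $\sigma v=v^-$, it follows that

$$
\int\eta gv^-\le2\lambda\int\Delta\psi\,\Delta v+\int g\psi v+C(\varepsilon+D).
$$

By (4), the two integrals on the right add up to

$$
(P_n-P)\psi-\int(g-f)\psi-\int g\Phi(v)\psi-2\lambda\int\psi\,\Delta^2\log g.
$$

The first term is at most $C\sum Z_j$; this bound is uniform over test functions, so it applies to the random function $\psi$. The other terms are at most $C(\varepsilon+D)$, by (13) and because $\psi$ is supported in $\mathcal G$. From (19) and Lemma 4,

$$
\|\hat f_\lambda-f\|_1\le C\Big(\varepsilon+S+\sum_jZ_j\Big)\quad\text{on }\mathcal A.
$$

Equations (15) and (16) complete the proof. □

We record one more consequence of Lemma 4, (15), (16) and Markov's inequality. For all small $\lambda\ge n^{-4/(s+2)}$, uniformly over $\mathcal F_\beta(R)$,

$$
\mathbb P\big\{J(\hat u_\lambda)\le C\lambda^{-4/(b+4)}\big\}\ge3/4.\tag{20}
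$$

## Appendix C. Proof of Theorem 2

Two lemmas are needed. The first is a standard monotonicity property of quadratic regularization.

**Lemma 5.** *The function $J(\hat u_\lambda)$ is nonincreasing in $\lambda$, and $\lambda^2J(\hat u_\lambda)$ is nondecreasing.*

*Proof.* Let $\lambda_1<\lambda_2$, $q_i=\Delta\hat u_{\lambda_i}$ and $a_i=\|q_i\|_2$. Subtract the two equations (4) and test with $\hat u_{\lambda_1}-\hat u_{\lambda_2}$. Since the exponential is increasing,

$$
\int(\lambda_1q_1-\lambda_2q_2)(q_1-q_2)\le0.
$$

By Cauchy–Schwarz, $(\lambda_1a_1-\lambda_2a_2)(a_1-a_2)\le0$. This forces $a_1\ge a_2$ and $\lambda_1a_1\le\lambda_2a_2$. □

The same inequality gives $\lambda_1\|q_1-q_2\|_2\le(\lambda_2-\lambda_1)a_2$. Hence $\hat f_\lambda$ is continuous in $\lambda$, and the infima in Theorem 2 are measurable.

**Lemma 6.** *Let $f\in\mathcal F_\beta(R)$, possibly depending on $n$. Let $\lambda_*\to0$, and put $\nu=n^{-1/2}\lambda_*^{-1/4}$. Suppose that $\lambda_*\ge n^{-4/(s+2)}$, that $\lambda_*=o(\nu)$, and that, uniformly in $n$:*

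*(i) $\log f$ is bounded in $C^{3,1}$ on a fixed coordinate square $U$;*

*(ii) a fixed chart contains $K$ disjoint squares of side $2w$ on which $f(y)\asymp a(y_1/w)^2$, with $y$ measured from the centre of the square;*

*(iii) $\lambda_*^{-4/(b+4)}\le CK/w^2$.*

*Then, for large $n$, with probability at least $1/2$, all $\lambda>0$ satisfy*

$$
\begin{aligned}
\|\hat f_\lambda-f\|_1&\ge c\min(\nu,Kaw^2),\\
d_H^2(\hat f_\lambda,f)&\ge c\min(\nu^2,Kaw^2),\\
\|\hat f_\lambda-f\|_2^2&\ge c\min(\nu^2,Ka^2w^2).
\end{aligned}
$$

*Proof.* For a square $Q$, write $e(Q)=\int_Q|\hat f_\lambda-f|$ and $d_Q^2=\int_Q(\hat f_\lambda^{1/2}-f^{1/2})^2$. Cauchy–Schwarz gives $e(Q)\le2P(Q)^{1/2}d_Q+d_Q^2$. Consequently,

$$
d_Q^2\ge c\min\Big\{e(Q),\frac{e(Q)^2}{P(Q)}\Big\},\qquad\text{and also}\qquad\int_Q(\hat f_\lambda-f)^2\ge\frac{e(Q)^2}{|Q|}.\tag{21}
$$

*The event.* Put $t=\lambda_*^{1/4}$, and place $M\asymp t^{-2}$ disjoint squares $U_i$ of side $t$ in $U$. Let $\varphi_i$ be a rescaled copy of a fixed nonzero smooth function, compactly supported inside $U_i$. The variable $\varphi_i(X_1)$ has variance of order $t^2$ and third absolute central moment $O(t^2)$.

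Thus $(P_n-P)\varphi_i$ has standard deviation of order $\nu t^2$, and the error in the Berry–Esseen theorem is $O(\nu)$. Here $\nu\to0$ by (11). For a small $c_3$ and large $n$, the inequality

$$
|(P_n-P)\varphi_i|\ge c_3\nu t^2\tag{22}
$$

therefore fails with probability at most $1/16$ for each $i$. By Markov's inequality, with probability at least $3/4$, it holds for at least $3M/4$ indices.

Intersect this event with the event in (20) at $\lambda_*$. The intersection has probability at least $1/2$. The rest of the argument is deterministic.

*The case $\lambda\ge\lambda_*$.* Lemma 5 and (iii) give $J(\hat u_\lambda)\le CK/w^2$. By (2), at least half of the $K$ squares satisfy $w^2I(\hat u_\lambda;Q)\le C$. On each of them, (3) gives an affine $p$ with $|\hat u_\lambda-p|\le C_1$.

Take $y$ in such a square with $|y_1|\le\kappa w$, where $\kappa\le1/4$, and put $y^\pm=y\pm(w/2,0)$. Then

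$$
\hat f_\lambda(y)\ge e^{-2C_1}\min\{\hat f_\lambda(y^+),\hat f_\lambda(y^-)\},\qquad f(y^\pm)\ge c_4a,\qquad f(y)\le C\kappa^2a.
$$

Choose the constant $\kappa$ so that $f(y)\le e^{-2C_1}c_4a/4$. Either one of $\hat f_\lambda(y^\pm)$ is at most $c_4a/2$, or $\hat f_\lambda(y)\ge e^{-2C_1}c_4a/2$. In both cases, the absolute error at one of the three points is at least $ca$.

Integrating over $|y_1|\le\kappa w$ gives $e(Q)\ge caw^2$. Since $P(Q)\le Caw^2$, summation and (21) bound the three losses below by $cKaw^2$, $cKaw^2$ and $cKa^2w^2$.

*The case $\lambda\le\lambda_*$.* Lemma 5 gives $\lambda^2J(\hat u_\lambda)\le\lambda_*^2J(\hat u_{\lambda_*})\le Ct^4$. On $U$, put $v=\hat u_\lambda-\log f$. By (2) and (i), $\lambda^2I(v;U)\le Ct^4$.

Thus at least $3M/4$ squares satisfy $\lambda^2I(v;U_i)\le Ct^6$, and at least $M/2$ of these also satisfy (22). On such a square, (3) gives an affine $p$ with

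$$
|v-p|\le C\Lambda,\qquad\Lambda=t^4/\lambda\ge1.
$$

We claim that $e(U_i)\ge c\nu t^2$. This is clear if $|v|>1$ on at least half of $U_i$, since then $e(U_i)\ge ct^2$.

Otherwise $|p|\le C\Lambda$ on half of the square. As $p$ is affine, the same bound holds on the whole square with a larger constant. Therefore $|v|\le C\Lambda$, which implies $|v|\le C\Lambda|e^v-1|$ and

$$
\int_{U_i}|v|\le C\Lambda\,e(U_i).
$$

By (4),

$$
(P_n-P)\varphi_i=\int(\hat f_\lambda-f)\varphi_i+2\lambda\int v\,\Delta^2\varphi_i+2\lambda\int\varphi_i\,\Delta^2\log f.
$$

Since $|\Delta^2\varphi_i|\le Ct^{-4}$ and $\lambda t^{-4}\Lambda=1$, (22) gives

$$
c_3\nu t^2\le Ce(U_i)+C\lambda_*t^2.
$$

The claim follows because $\lambda_*=o(\nu)$. Since $P(U_i)\le Ct^2$, summation and (21) bound the three losses below by $c\nu$, $c\nu^2$ and $c\nu^2$. □

We now construct the densities. Fix a coordinate square, and a smooth density $f_0$ whose support is disjoint from it.

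**Part (a).** Let $\zeta\ge0$ be smooth, compactly supported in that square, and equal to $1$ on a smaller square. With $w=\lambda_*^{1/(\beta+4)}$, put

$$
f=w^\beta\zeta(y)\sin^2(y_1/w)+(1-\mu)f_0,
$$

where $\mu=O(w^\beta)$ is the integral of the first term. The Hölder norm of order $\beta$ is bounded uniformly in $w$.

Condition (i) holds on a square where $f_0$ is positive. Squares centred on the lines $y_1\in\pi w\mathbb Z$ give (ii), with $K\asymp w^{-2}$ and $a=w^\beta$. Hence (iii) holds, and $Kaw^2\asymp\lambda_*^{s/4}$. Apply Lemma 6 with $\lambda_*=n^{-2/(s+1)}$ for $L^1$ loss, and with $\lambda_*=n^{-4/(s+2)}$ for Hellinger loss.

**Part (b).** Place disjoint squares of side $c/k$, $k\ge1$, in the coordinate square, using one row for each dyadic block of indices. Let $\zeta_k$ be the copy of $\zeta$ rescaled to the $k$th square. Put

$$
f=\sum_{k\ge k_0}2^{-k\beta}\zeta_k(y)\sin^2(2^ky_1)+(1-\mu)f_0,
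$$

where $k_0$ is large enough that the sum has integral $\mu\le1/2$. The summands have disjoint supports and uniformly bounded Hölder norms, and their derivatives of order less than $\beta$ are uniformly summable. Thus $f\in\mathcal F_\beta(R_0)$ for a suitable $R_0$.

For either value of $\lambda_*$ in part (a), choose $k$ with

$$
w=2^{-k}\asymp\lambda_*^{1/(\beta+4)}(\log n)^{-1/2}.
$$

Then $k\asymp\log n$, and the $k$th square gives (ii) with $K\asymp(kw)^{-2}$ and $a=w^\beta$. Condition (iii) holds, and

$$
Kaw^2\asymp\lambda_*^{s/4}(\log n)^{-2-\beta/2}.
$$

Since $\beta<4$, Lemma 6 gives the result.

**Part (c).** Here $b=4$ and $s=2$. Condition (i) holds near any point where $f>0$. Put $w=\lambda_*^{1/6}$. Squares along the arc give (ii), with $K\asymp w^{-1}$ and $a=w^2$. Therefore

$$
K/w^2\asymp\lambda_*^{-1/2},\qquad Kaw^2\asymp\lambda_*^{1/2},\qquad Ka^2w^2\asymp\lambda_*^{5/6}.
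$$

In particular, (iii) holds. The three assertions follow from Lemma 6 with $\lambda_*=n^{-2/3}$, $n^{-1}$ and $n^{-3/4}$, respectively. □

## Appendix D. Proof of Proposition 4

The modified functional is continuous and strictly convex. It is coercive by Jensen's inequality and the bound $\|u-\bar u\|_\infty\le CJ(u)^{1/2}$, where $\bar u$ is the mean of $u$. It therefore has a unique minimizer.

The modification adds the area measure to $P_n$. Add the same measure to $P$, which replaces $f$ by $f+1$ and leaves $P_n-P$ unchanged. The analogue of (4) gives $\int e^{\check u_\lambda}=\int(f+1)$. In particular the loss is bounded, so we may take $n$ large.

Repeat Appendix B with

$$
h=\lambda^{1/4}/\delta,\qquad\varepsilon=\lambda^{\beta/4},\qquad g=1+f_h+C_0h^\beta,\qquad r=h^{1-\beta/4}\ge h.
$$

By (10), we have $g/2\le f+1\le g$, $g-(f+1)\le C\varepsilon$, and $|\nabla^k\log g|\le Cr^{-k}$ for $1\le k\le4$. Also $\ell\le\delta h$ and $\lambda r^{-4}\le C\varepsilon$. Hence (11)–(16) hold, with the term involving $\theta$ omitted from (13).

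Declare every cell good and take $\eta=1$, so that $\theta$ is not needed. Lemmas 3 and 4 and the $L^1$ argument then apply unchanged, and give

$$
\mathbb E\|e^{\check u_\lambda}-(f+1)\|_1\le C\big(\lambda^{\beta/4}+n^{-1/2}\lambda^{-1/4}\big)\le Cn^{-\beta/(2\beta+2)}.\qquad\square
$$
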